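# Evoked bursts of a delayed theta-neuron at weak noise: doublets, power laws, and a lower bound for leader–follower models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the burst statistics of a noisy theta-neuron with delayed feedback, for a leader spike launched from the threshold. The noise vanishes, the delay is long, and the feedback is near-critical, so that the probability $p\in(0,1)$ of a first follower stays fixed. For the feedback of Zheng and Pikovsky, with excitability parameter $3/4\le a<1$, the limit is not their geometric law: the probability of a second follower tends to zero, logarithmically in the noise. For their sharpened pulses, the burst length becomes the survival time of a Gaussian autoregression. Uniformly small changes of the sharpened feedback, which leave the pulse untouched, produce every autoregression coefficient, and in particular a burst law with exponent $3/2$. Every prediction based on the pulse alone therefore has a worst-case error of at least $p/2$.

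## I. INTRODUCTION

An excitable unit that receives its own output after a long delay can excite itself again. Without noise this gives periodic pulse trains, whose onset has been studied for lasers [1] and for a theta-neuron with instantaneous kicks [2]. With noise, the continuous dynamics is usually replaced by a discrete model, for instance one with two states [3].

Zheng and Pikovsky [4] proposed a particularly simple model for the theta-neuron. A leader spike starts a burst, and every spike is followed, one delay later, by another with probability $p$. The number $L$ of followers is then geometric,
$$
\mathsf P(L=n)=(1-p)p^n. \tag{1}
$$
They obtained $p$ by forcing a resting neuron with the feedback pulse of one standard spike. From (1) they derived the firing rate, the interval distribution and the spectrum, in good agreement with simulations. They later extended the theory to rings [5]. Its stated conditions are weak noise and long delay. One may therefore hope that (1) becomes exact in this limit, or that a better calculation from the pulse would give the exact law.

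Here we show that both hopes fail already for a single evoked burst. A follower is first lifted to the threshold, waits there, and only then fires. The lifting is also fed back. Its echo decays during the wait, but the decay rate at rest equals the growth rate at the threshold. What remains of the echo is thus proportional, up to a logarithm, to the margin by which the follower crossed the threshold. This remainder shifts the margin of the next follower, and weaker noise does not make it small relative to the noise.

Memory after a noisy passage near a saddle is known for heteroclinic networks [6,7]. The closest rigorous result is that of Bakhtin [7], who showed that such memory survives when contraction and expansion rates coincide. His theorem assumes simple eigenvalues and smooth linearization. Our problem has a repeated eigenvalue, with Jordan blocks for the feedback of Ref. [4], and we give a direct proof. It uses the representation of a long delay as a chain [8], and the idea of Lin's method [9] of gluing orbits and measuring the mismatch with an adjoint solution. To our knowledge, the limiting burst laws and the lower bounds are new.

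Section II sets up the model. In Section III we state a reduction to a Markov chain and deduce the burst laws and the lower bounds. Section IV proves the reduction, and Section V discusses its scope.

## II. MODEL FORMULATION

We consider
$$
\dot\theta=f(\theta)+\epsilon\, g(\theta(t-\tau))+\sqrt D\,\xi(t),\qquad f(\theta)=a+\cos\theta, \tag{2}
$$
with $0<a<1$ and Gaussian white noise, $\langle\xi(t)\xi(t')\rangle=2\delta(t-t')$. The rest state is $\theta_s=\arccos(-a)$ and the threshold is $\theta_u=2\pi-\theta_s$. We call $(\theta_s,\theta_u)$ the *subthreshold arc*, and $(-\theta_s,\theta_s)$ modulo $2\pi$ the *spike arc*.

The function $g$ is $2\pi$-periodic and $C^2$. It vanishes at $\theta_s$ and $\theta_u$, and is even and positive on the spike arc. Reference [4] uses $g=f$ and the sharpened feedbacks $g=f^q$, whose normalization we absorb in $\epsilon$. Throughout, $q$ is a positive integer.

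We put $\kappa=\sqrt{1-a^2}$, $F=f/\kappa$ and $A=2\kappa$, and use the time $s=\kappa t$. Then $F'(\theta_s)=-1$ and $F'(\theta_u)=1$.

### A. Deterministic case

Let $\Theta_\pm$ solve $\Theta_\pm'=F(\Theta_\pm)$ with $\Theta_+(0)=2\pi$ and $\Theta_-(0)=\pi$. The orbit $\Theta=\Theta_+$ is the spike, and $\Theta_-$ is the return to rest without a spike. Since $\Theta_\pm'=\pm\kappa/(\cosh s\mp a)$, we have, as $s\to+\infty$,
$$
\Theta_\pm(-s)=\theta_u\pm Ae^{-s}+O(e^{-2s}),\qquad \Theta(s)=\theta_s+2\pi-Ae^{-s}+O(e^{-2s}). \tag{3}
$$

The *pulse* is the function $g(\Theta(s))$. Let $\Gamma_\epsilon$ be the unique solution of $y'=F(y)+\epsilon g(\Theta)/\kappa$ with $y(-\infty)=\theta_s$. The value $\Gamma_\epsilon(0)$ increases continuously and strictly from $\theta_s$ to $\infty$ as $\epsilon$ grows from $0$. Hence there is a unique $\epsilon_c$ for which $\Gamma=\Gamma_{\epsilon_c}$ satisfies $\Gamma(0)=\pi$.

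The pulse is even, so $2\pi-\Gamma(-s)$ solves the same equation and equals $\Gamma(s)$. The pulse is positive, so $\Gamma>\theta_s$. Thus $\Gamma$ stays in the subthreshold arc and ends at $\theta_u$: at amplitude $\epsilon_c$, one pulse lifts a resting neuron exactly to the threshold. We write
$$
G=\epsilon_c\,g/\kappa,\qquad \gamma=G'(\theta_u)=-G'(\theta_s).
$$

Let $\theta_-=\arccos(1-2a)$, so that $f(\theta_-)=1-a$. We call $g$ *admissible* if, in addition to the conditions above, $\epsilon_c|g|<1-a$ on $[\theta_-,\theta_u]$.

**Lemma 1.** *If $a\ge3/4$, then $f^q$ is admissible for every $q\ge1$.*

*Proof.* Put $\alpha=\arccos(1-a)$ and take $\epsilon=1$. While $\Theta\in[2\pi-\alpha,2\pi]$ we have $f(\Theta)\ge1$, so
$$
\kappa\Gamma_1'\ge f(\Theta)^q-(1-a)\ge af(\Theta)=a\kappa\Theta'.
$$
Hence $\Gamma_1(0)>\theta_s+a\alpha$. The inequality $a\alpha>\arccos a=\pi-\theta_s$ holds at $a=3/4$, where its sides exceed $0.98$ and are below $0.73$ respectively. By monotonicity it holds for all $a\ge3/4$. So $\epsilon_c<1$. Finally, $|f|^q\le1-a$ on $[\theta_-,\theta_u]$. ∎

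To find the tails of forced orbits we use the coordinate
$$
\Lambda(\theta)=2\kappa\,\frac{\sin\frac{\theta-\theta_s}2}{\sin\frac{\theta+\theta_s}2},\qquad \Lambda'(\theta)=\frac{\kappa^2}{\sin^2\frac{\theta+\theta_s}2}.
$$
It satisfies $\Lambda'F=-\Lambda$ and $\Lambda'(\theta_s)=1$. If $y'=F(y)+P(s)$, $y(-\infty)=\theta_s$, and $y$ stays in $(-\theta_s,\theta_u)$, then
$$
e^s\Lambda(y(s))=\int_{-\infty}^s e^{z}\Lambda'(y(z))P(z)\,dz. \tag{4}
$$
Applying this to $\Gamma$ on $s\le0$ and using the symmetry, we obtain, as $s\to+\infty$,
$$
\Gamma(-s)-\theta_s=\theta_u-\Gamma(s)=\tfrac12\gamma Ae^{-s}+O(e^{-2s}). \tag{5}
$$

Put $y_j=\theta_s$ for $j<0$, $y_0=\Theta$ and $y_1=\Gamma$. The *echoes* $y_j$, $j\ge2$, are defined by $y_j(-\infty)=\theta_s$ and
$$
y_j'=F(y_j)+G(y_{j-1}), \tag{6}
$$
an equation that then holds for all $j$. For admissible $g$, induction shows that the echoes stay in $[\theta_-,\pi]$, because the right side of (6) is positive at $\theta_-$ and negative at $\pi$. On this interval $\kappa^2\le\Lambda'\le C$.

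By (4), each echo therefore approaches $\theta_s$ at both ends with error $O(|s|^je^{-|s|})$. Inserting (5) in (4) gives a constant $b_1$ such that
$$
y_2(s)-\theta_s=A\left(b_1-\tfrac12\gamma^2s\right)e^{-s}+O(s^2e^{-2s}),\qquad s\to+\infty. \tag{7}
$$

We also need weights that measure the sensitivity of the threshold crossing. Let $\psi_1>0$ solve $\psi_1'=-F'(\Gamma)\psi_1$. It is even, and we normalize it by $e^{|s|}\psi_1(s)\to1$. Put $\psi_2=0$ and
$$
\psi_0=-\psi_1\frac{\Gamma'}{\Theta'},\qquad \psi_j(s)=-\gamma\int_s^\infty e^{s-z}\psi_{j+1}(z)\,dz\quad(j\le-1).
$$
Using $(\psi_1\Gamma')'=\psi_1G'(\Theta)\Theta'$ for $j=0$, one checks the adjoint equations
$$
\psi_j'=-F'(y_j)\psi_j-G'(y_j)\psi_{j+1},\qquad j\le1. \tag{8}
$$
Each $\psi_j$ and its first two derivatives are bounded by a polynomial times $e^{-|s|}$. From (3), (5) and (6), as $s\to+\infty$,
$$
\psi_1(\pm s)=e^{-s},\qquad \psi_0(\pm s)=-\tfrac12\gamma e^{-s},\qquad \psi_{-1}(-s)=\left(b_2+\tfrac12\gamma^2s\right)e^{-s}, \tag{9}
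$$
each with error $O(e^{-2s})$. The constant $b_2$ vanishes if $\gamma=0$.

The constants of the reduced model are
$$
\beta=b_1+\tfrac14\gamma^2-b_2,\qquad I=\int_{\mathbb R}\psi_1G(\Theta)\,ds>0,\qquad v_n^2=\sum_{j=1-n}^{1}\int_{\mathbb R}\psi_j^2\,ds,\qquad v=v_1.
$$
If $\gamma=0$, then $v_n=v$ for all $n$, and (4) gives
$$
\beta=\frac1A\int_{\mathbb R}e^s\Lambda'(y_2)\,G(\Gamma)\,ds. \tag{10}
$$

### B. Noisy case

Put $\sigma=\sqrt{2D/\kappa}$ and $\ell=\ln(1/\sigma)$. We fix $a$, an admissible $g$, and numbers $c\in\mathbb R$ and $K>0$. All limits below are taken as
$$
D\to0,\qquad \frac{\tau}{\ln(1/D)}\to\infty,\qquad \tau\le D^{-K},\qquad \epsilon=\epsilon_c\left(1+\frac{cv}{I}\,\sigma\right). \tag{11}
$$

The leader is launched from the threshold: $\theta(t)=\theta_s$ for $t<0$, $\theta(0)=\theta_u$, and (2) holds for $t>0$. We say that *generation $n$ fires* if $\theta$ advances by more than $\pi$ over the window $|t-n\tau|\le\tau/2$. Its spike time $t_n$ is the first passage through $0$ modulo $2\pi$ in that window.

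Let $L$ be the number of consecutive generations $1,2,\dots$ that fire. Probabilities involving $L$ are conditioned on the firing of generation $0$, an event whose probability will be seen to tend to $1/2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $p=\Phi(c)$.

## III. BURSTS AS A PROCESS WITH MEMORY

### A. Reduced model

For $x>0$ let $\Delta(x)=\ln[A/(\sigma vx)]$. With independent standard normal variables $Z_n$, consider the chain
$$
X_1=c+Z_1,\qquad X_{n+1}=c+\left(\beta-\tfrac12\gamma^2\Delta(X_n)\right)X_n+\frac{v_{n+1}}{v}Z_{n+1}, \tag{12}
$$
stopped at its first nonpositive value. The variable $X_n$ is the margin of the $n$th threshold crossing, in units of $\sigma v$.

**Theorem 1.** *Let $g$ be admissible and $N$ fixed. In the limit (11), the evoked burst can be coupled with the chain (12) so that the following holds outside an event of probability $O(\ell^{-2})$. For each $1\le n\le N$, we have $L\ge n$ if and only if $X_1,\dots,X_n>0$, and in that case*
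$$
\kappa(t_n-t_{n-1}-\tau)=\Delta(X_n)+o(1).
$$

The proof is given in Section IV. In particular $\mathsf P(L\ge1)\to p$, so the choice of $c$ covers all $p\in(0,1)$. The last formula shows that the margin can be read from the interspike interval.

### B. Original feedback: doublets

For $g=f$ we have $\gamma=\epsilon_c$, and the coefficient of $X_n$ in (12) tends to $-\infty$.

**Theorem 2.** *Let $g$ be admissible with $\gamma\ne0$, for example $g=f$ with $a\ge3/4$. In the limit (11),*
$$
\mathsf P(L=0)\to1-p,\qquad \mathsf P(L=1)\to p,\qquad \mathsf P(L\ge2)\sim\frac{4\varphi(c)\,\mathsf E(c+\rho Z_1)_+}{\gamma^2\ln(1/D)},
$$
*where $\rho=v_2/v$. The total variation distance from the law of $L$ to the nearest geometric law tends to $p^2$ if $p\le1/2$, and to $p-1/4$ if $p\ge1/2$.*

*Proof.* By Theorem 1,
$$
\mathsf P(L\ge2)=\int_0^\infty\varphi(x-c)\,\Phi\!\left(\frac{c+(\beta-\frac12\gamma^2\Delta(x))x}{\rho}\right)dx+O(\ell^{-2}).
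$$
The range $x>\ell$ contributes $o(1/\ell)$. For $x\le\ell$ and small $D$ we have $\beta-\frac12\gamma^2\Delta(x)\le-\frac14\gamma^2\ell$. Substitute $x=z/\ell$ and note that $\Delta(z/\ell)/\ell\to1$. Dominated convergence gives
$$
\ell\,\mathsf P(L\ge2)\to\varphi(c)\int_0^\infty\Phi\!\left(\frac{c-\gamma^2z/2}{\rho}\right)dz=\frac{2\varphi(c)}{\gamma^2}\,\mathsf E(c+\rho Z_1)_+ .
$$
Since $\ell\sim\frac12\ln(1/D)$, the three asymptotic formulas follow.

The distance between the limiting law and the geometric law with parameter $r$ is one minus the overlap
$$
\min(1-p,1-r)+\min(p,r(1-r)).
$$
For $r\ge p$ the overlap is at most $1-r^2\le1-p^2$, with equality at $r=p$. For $r\le p$ it equals $1-p+r(1-r)$, which is largest at $r=\min(p,1/2)$. ∎

At the critical amplitude, $c=0$, every choice of the parameter in (1) thus leaves a limiting error of at least $1/4$.

### C. Sharpened feedback: an autoregression

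**Theorem 3.** *Let $g$ be admissible with $\gamma=0$. In the limit (11), for every fixed $n$,*
$$
\mathsf P(L\ge n)\to\mathsf P(X_1,\dots,X_n>0),\qquad X_1=c+Z_1,\quad X_{k+1}=c+\beta X_k+Z_{k+1}.
$$
*The limiting law is geometric if and only if $\beta=0$. For $g=f^q$ with $q\ge2$ and $a\ge3/4$, we have $(-1)^q\beta>0$.*

*Proof.* The limit is Theorem 1 with $\gamma=0$. For $\beta=0$ it equals $p^n$. In general,
$$
\lim\mathsf P(L\ge2)=\int_0^\infty\varphi(x-c)\,\Phi(c+\beta x)\,dx. \tag{13}
$$
This is strictly increasing in $\beta$, so it equals $p^2$ only at $\beta=0$. The sign of $\beta$ follows from (10), because $\Lambda'>0$ and $f(\Gamma)<0$. ∎

Thus (1) is the exact limit if $g$ vanishes on the subthreshold arc. For $a\ge3/4$ it is not the limit for any member of the family $f^q$. At $c=0$, the probability (13) is $\frac14+\frac1{2\pi}\arctan\beta$.

### D. Different bursts from the same pulse

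The quantities $\epsilon_c$, $\Gamma$, $I$ and $v$ depend on $g$ only through the pulse. The coefficient $\beta$ depends on the rest of $g$ as well, and the pulse puts no constraint on it.

**Theorem 4.** *Let $a\ge3/4$, $q\ge2$ and $\delta>0$. For every real $\beta_*$ there is a smooth admissible $g$ with $\gamma=0$ and $\beta=\beta_*$, such that $|g-f^q|\le\delta$ everywhere and $g=f^q$ outside a compact part of the subthreshold arc.*

*Proof.* Decrease $\delta$ so that $\epsilon_c[(1-a)^q+\delta]<1-a$. Take $g=f^q+r\chi$, where $|r|\le\delta$ and $\chi$ is a smooth bump with values in $[0,1]$, supported in the subthreshold arc. These functions are admissible and have the same $\epsilon_c$ and $\Gamma$. By (10),
$$
\beta=\frac{\epsilon_c}{\kappa A}\left[\int e^s\Lambda'(y_2)f(\Gamma)^q\,ds+r\int e^s\Lambda'(y_2)\chi(\Gamma)\,ds\right].
$$
We have $\kappa^2\le\Lambda'(y_2)\le C$ uniformly in $r$ and $\chi$. By (5), the first integral is therefore uniformly bounded. The second is at least $\kappa^2\int e^s\chi(\Gamma)\,ds$, which tends to infinity as $\chi$ increases to $1$ on the arc.

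For a suitable $\chi$ we thus have $\beta>\beta_*$ at $r=\delta$ and $\beta<\beta_*$ at $r=-\delta$. The echo $y_2$ depends continuously on $r$, and so does $\beta$, by dominated convergence. Hence $\beta$ takes the value $\beta_*$. ∎

Let $\mathcal G$ be the set of feedbacks described in Theorem 4, for fixed $a,q,\delta$ and all $\beta_*$.

**Corollary.** *In the limit (11) the following statements hold.*

*(a) Let $Q_D$ be any prediction of $\mathsf P(L\ge2)$ computed from $a,D,\tau,\epsilon$ and the pulse. Then*
$$
\sup_{g\in\mathcal G}\ \limsup_{D\to0}\ \bigl|Q_D-\mathsf P(L\ge2)\bigr|\ \ge\ p/2,
$$
*and this bound is attained.*

*(b) For some $g\in\mathcal G$, at $\epsilon=\epsilon_c$ and for every fixed $n$,*
$$
\mathsf P(L=n)\to\frac{1}{2n+2}\binom{2n}{n}4^{-n}.
$$
*The right side is asymptotic to $n^{-3/2}/(2\sqrt\pi)$. The limiting law has infinite mean although $p=1/2$.*

*(c) For some $g\in\mathcal G$ and every $p\in(0,1)$, we have $\inf_n\lim\mathsf P(L\ge n)>0$.*

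*Proof.* (a) All members of $\mathcal G$ give the same $Q_D$, while (13) takes every value in $(0,p)$. This gives the bound, and $Q_D=p/2$ attains it.

(b) Take $\beta=1$ and $c=0$, so that $X_n$ is a Gaussian random walk. Sparre Andersen's theorem [10] states that a walk from the origin with independent, identically distributed, symmetric, continuous steps is positive at its first $n$ steps with probability $\binom{2n}n4^{-n}$. Subtracting consecutive values gives the formula.

(c) Take $\beta>1$. Without stopping, $\beta^{-n}X_n=\sum_{k\le n}\beta^{-k}(c+Z_k)$. The sum $\sum_{k\ge2}\beta^{-k}|c+Z_k|$ is finite almost surely and independent of $Z_1$. The first term exceeds it with positive probability, and then all $X_n$ are positive. ∎

## IV. DERIVATION OF THE REDUCED MODEL

We now prove Theorem 1. Put $R=\kappa\tau/2$ and $x_n(s)=\theta(n\tau+s/\kappa)$ for $|s|\le R$. Equation (2) becomes
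$$
dx_n=\left[F(x_n)+(1+cv\sigma/I)\,G(x_{n-1})\right]ds+\sigma\,dW_n,\qquad x_n(-R)=x_{n-1}(R). \tag{14}
$$
Here $x_{-1}=\theta_s$, and for $n=0$ the equation holds only for $s\ge0$. The $W_n$ are independent standard Brownian motions, since they come from disjoint time windows. We subtract from each $x_n$ the multiple of $2\pi$ that brings $x_n(-R)$ closest to $\theta_s$.

Let $d\eta_n=-\eta_n\,ds+dW_n$ with $\eta_n(-R)=0$. Let $E$ be the event that $|\eta_n|\le\ell$ on $[-R,R]$ for all $n\le N$. A Gaussian bound on each unit interval gives
$$
\mathsf P(E^c)\le CRe^{-\ell^2/C}=O(\ell^{-2}).
$$
Parts A and B below are pathwise arguments on $E$. The notation $\tilde O(z)$ means a bound $C\ell^Cz$ with a deterministic constant $C$. We put $h=\ell/2$, so that $e^{-h}=\sigma^{1/2}$.

### A. Approximate trajectories

**Lemma 2.** *On an interval $[s_0,s_1]$, let $dx=[F(x)+P(s)]ds+\sigma dW_n$ and $u'=F(u)+P+\tilde O(\sigma)$.*

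1. *If $F'(u)\le-\frac12$ off a set of measure $O(1)$, and $x-u=\tilde O(\sigma)$ at $s_0$, then $x-u=\tilde O(\sigma)$ throughout.*
2. *The same conclusion holds if $F'(u)\ge\frac12$ off a set of measure $O(1)$, and $x-u=\tilde O(\sigma)$ at $s_1$.*
3. *If $s_1-s_0\le h$, $\int|F'(u)-1|\,ds=O(1)$, and $x-u=\tilde O(\sigma)$ at $s_0$, then $x-u=\tilde O(\sigma e^{s-s_0})$.*

*Proof.* The function $w=x-u-\sigma\eta_n$ is differentiable. As long as $|w|\le1/\ell$, it satisfies
$$
w'=[F'(u)+O(1/\ell)]\,w+\tilde O(\sigma).
$$
The propagator over a time $z$ is at most $Ce^{-z/4}$ in case 1, and the same holds backwards in case 2. In case 3 it is at most $Ce^z$. Variation of constants gives the stated bounds. They are $o(1/\ell)$, so the condition $|w|\le1/\ell$ persists on the whole interval. ∎

Put $T_{-1}=0$. We call times $T_0,\dots,T_n$ *well spaced* if each gap $\Delta_k=T_k-T_{k-1}$ equals $\ell+O(\ln\ell)$. Then $T_n=o(R)$ by (11). For such times and $n\ge1$ define
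$$
u_n^\circ(s)=\theta_s+\sum_{k=0}^{n-1}\bigl[y_{n-k}(s-T_k)-\theta_s\bigr],\qquad u_n^\pm(s)=u_n^\circ(s)+\Theta_\pm(s-T_n)-\theta_u. \tag{15}
$$
Thus generation $n$ shows echoes at the earlier times, is lifted at $T_{n-1}$, and leaves the threshold at $T_n$. For $n=0$, put $u_0^\pm=\theta_s$ for $s<0$ and $u_0^\pm=\Theta_\pm(s-T_0)$ for $s\ge0$.

For $n\ge1$, each of the functions $u=u_n^\circ,u_n^\pm$ satisfies
$$
u'=F(u)+G(u_{n-1}^+)+\tilde O(\sigma). \tag{16}
$$
To see this, take $s\in[T_{k-1},T_k]$. All profiles except those centered at the two endpoints are within $\tilde O(\sigma)$ of their limits. These two deviate from a common equilibrium $\theta_*$ by amounts $d,d'$ with $dd'=\tilde O(e^{-\Delta_k})=\tilde O(\sigma)$. For $H=F$ or $G$ we have $H(\theta_*)=0$, hence
$$
H(\theta_*+d+d')=H(\theta_*+d)+H(\theta_*+d')+O(|dd'|).
$$
Before the first center and after the last, only one profile matters. So $F$ and $G$ act additively on the profiles up to $\tilde O(\sigma)$, and (16) follows from (6). The jump of $u_0^+$ is harmless, since $G(\Theta(s-T_0))=\tilde O(\sigma)$ for $s<0$.

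### B. From one spike to the next

Define
$$
\zeta_0=\int_0^{\ell/3}e^{-s}dW_0(s),\qquad \zeta_n(T)=\sum_{j=1-n}^1\int_{-\ell/3}^{\ell/3}\psi_j(s)\,dW_{n-1+j}(T+s).
$$
Such integrals are defined pathwise, for all $T$ at once, by
$$
\int\psi\,dW=[\psi\eta]+\int(\psi-\psi')\eta\,ds.
$$
On $E$ this formula shows that $\zeta_n=\tilde O(1)$, and that extending the range of integration from $\ell/3$ to $h$ changes $\zeta_n$ by $\tilde O(\sigma^{1/3})$. The boundary terms are $\tilde O(\sigma^{1/3})$, and the last integral is $\tilde O(1)$-Lipschitz in $T$. Therefore
$$
\zeta_n(T)-\zeta_n(T')=\tilde O\bigl(|T-T'|+\sigma^{1/3}\bigr). \tag{17}
$$

**Lemma 3.** *Let $0\le n\le N$. Suppose that $T_0,\dots,T_{n-1}$ are well spaced and that $x_k=u_k^++\tilde O(\sigma)$ on $[-R,R]$ for $0\le k<n$. Then there is a number $m_n$ with $m_0=\sigma\zeta_0+\tilde O(\sigma^{4/3})$ or, for $n\ge1$,*
$$
m_n=\sigma vc+\sigma\zeta_n(T_{n-1})+\mathbf 1_{n\ge2}\left(\beta-\tfrac12\gamma^2\Delta_{n-1}\right)Ae^{-\Delta_{n-1}}+\tilde O(\sigma^{4/3}). \tag{18}
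$$
*If $|m_n|\ge\sigma\ell^{-3}$, there is a time $T_n$, keeping the times well spaced, such that*
$$
Ae^{-\Delta_n}=|m_n|+\tilde O(\sigma^{3/2}),\qquad x_n=u_n^\pm+\tilde O(\sigma)\ \text{ on }[-R,R], \tag{19}
$$
*where $\pm$ is the sign of $m_n$.*

*Proof.* First let $n\ge1$, and write $T=T_{n-1}$.

*Size of the deviations.* The hypothesis gives $x_n(-R)=\theta_s+\tilde O(\sigma)$. On $[-R,T]$, the function $u_n^\circ$ is close to $\theta_s$ off a set of bounded measure. By (16) and Lemma 2(1), $x_n=u_n^\circ+\tilde O(\sigma)$ there.

Put $w_j(s)=x_{n-1+j}(T+s)-y_j(s)$ for $1-n\le j\le1$, reduced modulo $2\pi$, and $w_{-n}=0$. From (15),
$$
w_j(s)=\mathbf 1_{n\ge2}\bigl[y_{j+1}(s+\Delta_{n-1})-y_{j+1}(+\infty)\bigr]+\tilde O(\sigma). \tag{20}
$$
This holds on $[-h,h]$ for $j\le0$, and on $[-h,0]$ for $j=1$. On $[0,h]$, Lemma 2(3) with $u=\Gamma(\cdot-T)$ gives $w_1=\tilde O(\sigma e^s)$. Altogether,
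$$
w_j(s)=\tilde O(\sigma e^{|s|}),\qquad |s|\le h.
$$

*The margin.* Expanding (14) around (6), we get
$$
dw_j=\Bigl[F'(y_j)w_j+G'(y_{j-1})w_{j-1}+\frac{cv\sigma}{I}G(y_{j-1})+\tilde O(\sigma^2e^{2|s|})\Bigr]ds+\sigma\,dW_{n-1+j}.
$$
Let $M=\sum_{j=1-n}^1\psi_jw_j$. By (8), the terms linear in $w$ cancel in $dM$. Also $G(y_{j-1})=0$ for $j\le0$. The remainders integrate to $\tilde O(\sigma^2e^h)=\tilde O(\sigma^{3/2})$. Therefore
$$
M(h)-M(-h)=\sigma vc+\sigma\zeta_n(T)+\tilde O(\sigma^{4/3}). \tag{21}
$$

Define $m_n=e^{-h}w_1(h)$. Since $w_j(h)=\tilde O(\sigma)$ for $j\le0$, Eq. (9) gives $M(h)=m_n+\tilde O(\sigma^{3/2})$. For $n=1$, Eq. (20) gives $M(-h)=\tilde O(\sigma^{3/2})$.

For $n\ge2$, only $j=1,0,-1$ contribute more than this to $M(-h)$. Insert the tails (7), (5) and (3), in that order, in (20), and use (9):
$$
M(-h)=Ae^{-\Delta_{n-1}}\left[\Bigl(b_1-\frac{\gamma^2}2(\Delta_{n-1}-h)\Bigr)+\frac{\gamma^2}4-\Bigl(b_2+\frac{\gamma^2}2h\Bigr)\right]+\tilde O(\sigma^{3/2}).
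$$
The bracket equals $\beta-\frac12\gamma^2\Delta_{n-1}$. With (21), this proves (18). In particular $m_n=\tilde O(\sigma)$.

*Departure from the threshold.* Take a trial gap $d$ with $Ae^{-d}\in[|m_n|/2,\,2|m_n|]$, so that $d=\ell+O(\ln\ell)$. Form $u_n^\pm$ with $T_n=T+d$ and the sign of $m_n$. Let $x^d$ solve the differential equation of $x_n$, with the same input $x_{n-1}$ and the same noise, subject to $x^d(T+d)=\Theta_\pm(0)$.

Off sets of bounded measure, $u_n^\pm$ is close to $\theta_u$ on $[T,T+d]$, and close to rest on $[T+d,R]$. Parts 2 and 1 of Lemma 2 give $x^d=u_n^\pm+\tilde O(\sigma)$ on $[T,R]$, uniformly in $d$. Thus
$$
x^d(T+h)=\Gamma(h)\pm Ae^{h-d}+\tilde O(\sigma),\qquad\text{while}\qquad x_n(T+h)=\Gamma(h)+m_ne^h.
$$
The quantity $|m_n|e^h\ge\sigma^{1/2}\ell^{-3}$ dominates the error term. The difference of the two values, which is continuous in $d$, therefore changes sign on the trial range. It vanishes at some $d=\Delta_n$, and this $\Delta_n$ satisfies the first relation in (19). Uniqueness of solutions gives $x_n=x^d$ on $[T,R]$. On $[-R,T]$ we have $u_n^\pm=u_n^\circ+\tilde O(\sigma)$, which completes (19).

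For $n=0$, put $w=x_0-\theta_u$. Lemma 2(3) gives $w=\tilde O(\sigma e^s)$ on $[0,h]$, so
$$
d(e^{-s}w)=\sigma e^{-s}dW_0+\tilde O(\sigma^2e^s)\,ds.
$$
Hence $m_0=e^{-h}w(h)$ has the stated form. The departure argument applies with $T=0$ and with $\Gamma$ replaced by the constant $\theta_u$. ∎

### C. Independence of the noise contributions

The times $T_n$ need not be stopping times, so we approximate them by times that are. Let $\hat v_n^2$ be the variance of $\zeta_n(T)$ for deterministic $T$. Then $\hat v_n=v_n+\tilde O(\sigma^{2/3})$.

Put $X_0=\zeta_0/v$. As long as $X_0,\dots,X_{n-1}\in[\ell^{-2},\sigma^{-1/4}]$, define
$$
\hat T_{n-1}=\sum_{k=0}^{n-1}\Delta(X_k),\qquad Z_n=\zeta_n(\hat T_{n-1})/\hat v_n,
$$
and obtain $X_n$ from (12). After an exit from this interval, continue with fresh independent standard normal variables.

For small $D$, every gap $\Delta(X_k)$ used here exceeds $2\ell/3$. Hence $X_0,Z_1,\dots,Z_{n-1}$ and $\hat T_{n-1}$ are determined by $(W_0,\dots,W_N)$ before the time $\hat T_{n-1}-\ell/3$, which is a stopping time. The variable $Z_n$ uses only later increments. By the strong Markov property, $X_0,Z_1,\dots,Z_N$ are independent and the $Z_n$ are standard normal.

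Each $X_n$ has a uniformly bounded conditional density given the past. We may therefore discard, at a cost $O(\ell^{-2})$, both $E^c$ and the event that $|X_n|<\ell^{-2}$ for some $n\le N$. On the remaining event we claim that, up to the first negative $X_n$,
$$
\frac{m_n}{\sigma v}=X_n+\tilde O(\sigma^{1/3}),\qquad\text{and}\qquad T_n=\hat T_n+\tilde O(\sigma^{1/3})\ \text{ if }X_n>0. \tag{22}
$$

The first relation holds for $n=0$ by Lemma 3. Suppose that it holds for $n$, and that (22) holds for all smaller indices. Then $m_n$ has the sign of $X_n$ and $|m_n|\ge\sigma\ell^{-3}$. Also $X_n=\tilde O(1)$, so the upper cutoff is not reached. If $X_n>0$, Eq. (19) gives $\Delta_n=\Delta(X_n)+\tilde O(\sigma^{1/3})$, and hence the second relation. It also supplies the hypothesis of Lemma 3 for $n+1$. Equations (17) and (18) then give the first relation for $n+1$.

By (19), generation $n$ fires exactly when $X_n>0$, and then $t_n=n\tau+(T_n+o(1))/\kappa$. In particular, up to an event of probability $O(\ell^{-2})$, the leader fires exactly when $X_0>0$. The latter event has probability $1/2$ and is independent of the $Z_n$. Conditioning on it proves Theorem 1. ∎

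## V. CONCLUSIONS

In the limit (11), the description of an evoked burst needs, in general, one continuous variable per spike: the margin of its threshold crossing. The geometric law is the exact limit precisely when $\gamma=\beta=0$. For $a\ge3/4$, the original feedback of Ref. [4] gives only single spikes and doublets, and the sharpened feedbacks give autoregressions with coefficients of sign $(-1)^q$. One and the same sharpened pulse is compatible with geometric bursts, with a $3/2$ power law, and with a limiting chain that survives forever with positive probability. A calculation from the pulse alone cannot distinguish these cases.

Theorem 2 does not conflict with the simulations of Ref. [4]. The collapse to doublets is driven by the term $\gamma^2\ell/2$. For the values used there, $a=0.95$, $D=0.005$ and $\epsilon_c\approx0.15$, this term is only about $0.02$, and it grows logarithmically as $D$ decreases. The geometric law can thus be a good approximation at these parameters, although it is not the weak-noise limit.

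Our results concern a fixed number of generations after a leader launched from the threshold. We have not analyzed the rare fluctuations that create spontaneous leaders, nor overlapping bursts, and so we make no claim about the spectrum of the stationary spike train. The cutoff of the power law at fixed $D$ also remains open.

## References

[1] S. Ruschel, B. Krauskopf and N. G. R. Broderick, *The limits of sustained self-excitation and stable periodic pulse trains in the Yamada model with delayed optical feedback*, arXiv:2003.07929.

[2] C. R. Laing and B. Krauskopf, *Theta neuron subject to delayed feedback: a prototypical model for self-sustained pulsing*, arXiv:2205.03904.

[3] A. Pototsky and N. Janson, Phys. Rev. E **77**, 031113 (2008).

[4] C. Zheng and A. Pikovsky, *Delay-induced stochastic bursting in excitable noisy systems*, Phys. Rev. E **98**, 042148 (2018); arXiv:1807.01988.

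[5] C. Zheng and A. Pikovsky, *Stochastic bursting in unidirectionally delay-coupled noisy excitable systems*, arXiv:1902.06915.

[6] D. Armbruster, E. Stone and V. Kirk, Chaos **13**, 71 (2003).

[7] Y. Bakhtin, *Noisy heteroclinic networks*, Probab. Theory Relat. Fields **150**, 1 (2011); arXiv:0712.3952.

[8] F. T. Arecchi, G. Giacomelli, A. Lapucci and R. Meucci, Phys. Rev. A **45**, R4225 (1992).

[9] X.-B. Lin, Proc. Roy. Soc. Edinburgh A **116**, 295 (1990).

[10] E. Sparre Andersen, Math. Scand. **2**, 195 (1954); W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Chap. XII.
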